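\documentclass[11pt]{article}

\usepackage[hmargin=1in,vmargin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\T{\mathbb T}
\def\Ind{\boldsymbol 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}

\title{The hardness threshold for continuous random energy models\\ under noisy polynomial queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addario-Berry and Maillard identified the level $x_*$ beyond which searching the \emph{continuous random energy model (CREM)} on $\{0,1\}^N$ takes exponentially many queries, when a query reads one value of the landscape. We determine how far this barrier extends to global measurements. Besides reading single values, our algorithms may adaptively evaluate any polynomial of degree $d$ in the entire landscape. Each evaluation is made on a freshly perturbed input, and the perturbation may be exponentially small. Only queries are counted.

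For every covariance function $A$ with a Riemann-integrable density, we find the sharp threshold in this model. It is the energy reached by a greedy search that looks up to $2d/\log 2$ generations ahead. Below it, $O(N^4)$ queries suffice if the noise level is at most $N^{-3}$. Above it, exponentially many are needed if the noise level is at least $e^{-\gamma N}$, for a small $\gamma>0$. In particular, $x_*$ remains the threshold for all degrees $d=o(N)$, and for non-concave $A$ this range is best possible. The degree needed to approach the ground state is $\frac{\log 2}{2}N$ times the length of the longest interval on which $A$ lies strictly below its concave hull.
\end{abstract}

\section{Introduction}

Let $\T_N$ be the binary tree with $N$ generations below its root, and let $V_N$ be its set of leaves. We denote by $v[n]$ the ancestor of $v$ at depth $n$. Throughout, $a:[0,1]\to\R_+$ is a Riemann-integrable function with integral one. We put $A(t)=\int_0^t a$, and $A(I)=\int_I a$ for an interval $I$. Attach independent standard Gaussians $g=(g_e)$ to the edges, and set
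\[
X_v=\sum_{i=1}^{n}\sqrt{N\big(A(\tfrac iN)-A(\tfrac{i-1}N)\big)}\;g_{e_i},
\]
where $e_1,\dots,e_n$ is the path from the root to $v$. The restriction of $\mathrm X=(X_v)_{v\in\T_N}$ to the leaves is the \emph{continuous random energy model} of Bovier and Kurkova \cite{BK}. If $\hat A$ is the concave hull of $A$ and $\hat a$ its derivative, then
\begin{equation}\label{eq:ground}
\frac1N\max_{v\in V_N}X_v\longrightarrow x_s:=\sqrt{2\log2}\int_0^1\sqrt{\hat a}
\end{equation}
in probability; see \cite[Theorem 3.1]{BK} and \cite[Section 1.1]{ABM}. Addario-Berry and Maillard \cite{ABM} showed that algorithms which read the values $X_v$ one at a time meet a barrier at
\[
x_*=\sqrt{2\log 2}\int_0^1\sqrt a .
\]
Finding a leaf with $X_v\ge xN$ takes $O(N)$ queries if $x<x_*$, and exponentially many if $x>x_*$.

Their proof uses the fact that such an algorithm never sees most of the disorder. We study algorithms for which a single query can depend on all of it. We allow two kinds of queries.
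\begin{itemize}
\item A \emph{vertex query} is a vertex $v\in\T_N$. The answer is the exact value $X_v$.
\item A \emph{polynomial query} is a real polynomial $p$ in the variables $(X_v)_{v\in\T_N}$. The answer is the real number $p(\mathrm X+\eps\mathrm X')$. Here $\eps\ge0$ is the \emph{noise level}, and $\mathrm X'$ is an independent copy of $\mathrm X$, drawn anew for each query and not revealed.
\end{itemize}
A \emph{$(T,d,\eps)$-algorithm} makes at most $T$ queries, with polynomials of total degree at most $d$ and noise level $\eps$, and then outputs a leaf $v_{\rm out}$. Each query, and the output, is a measurable function of the earlier answers and of an independent random seed. There is no restriction on the coefficients of the polynomials, on their number of monomials, or on the computation between queries.

For an interval $I\subset[0,1]$, let $\hat a_I$ be the derivative of the concave hull of $A|_I$, and let $x_s(I)=\sqrt{2\log2}\int_I\sqrt{\hat a_I}$. For $\ell\in(0,1]$, define
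\begin{equation}\label{eq:xl}
x_\ell=\sup\Big\{\sum_{j}x_s(I_j):\ (I_j)\text{ a finite partition of $[0,1]$ into intervals of length at most }\ell\Big\},
\end{equation}
and put $x_0=x_*$.

\begin{theorem}\label{th:main}
Suppose that $A$ has a Riemann-integrable density. Let $\ell\in[0,1]$ and $\delta=\frac{\log2}{2}\,\ell$.
\begin{enumerate}
\item If $x<x_\ell$ and $0\le\eps\le N^{-3}$, then there is a $(3N^4,\delta N,\eps)$-algorithm for which $X_{v_{\rm out}}\ge xN$ with high probability.
\item If $x>x_\ell$, then there is $\gamma=\gamma(A,\ell,x)>0$ such that, for all large $N$ and all $\eps\ge e^{-\gamma N}$, every $(e^{\gamma N},(\delta+\gamma)N,\eps)$-algorithm satisfies
\[
\P(X_{v_{\rm out}}\ge xN)\le e^{-\gamma N}.
\]
\end{enumerate}
\end{theorem}

The second part is the main result. Already for $\ell=0$, it shows that each level above $x_*$ stays exponentially hard when polynomial queries of small linear degree are allowed. Our proof of it needs the noise, and we do not know whether it holds for $\eps=0$.

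\subsection{Discussion -- how to understand $x_\ell$}\label{sec:understand}

Consider a search that descends the tree in stages, and at each stage moves to the best descendant at a prescribed depth. A stage covering the generations in $NI$ gains about $x_s(I)N$. Thus $x_\ell$ is the best performance of such a search with stages of at most $\ell N$ generations. Theorem~\ref{th:main} says that \emph{degree $d$ is worth $2d/\log2$ generations of lookahead}.

Call the connected components of $\{A<\hat A\}$ the \emph{gaps} of $A$. They are the source of the overlap gaps of the model; see the discussion in \cite[Section 2.1]{LM}. Let $\ell_c$ be the length of the longest gap, with $\ell_c=0$ if $A$ is concave.

\begin{proposition}\label{prop:xl}
The function $\ell\mapsto x_\ell$ has the following properties.
\begin{enumerate}
\item It is non-decreasing, left-continuous on $(0,1]$, and continuous at $0$.
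\item If $A$ is not concave, then $x_\ell>x_*$ for all $\ell>0$.
\item We have $x_\ell\le x_s$, with equality if and only if $\ell\ge\ell_c$.
\end{enumerate}
\end{proposition}

Take $\eps=N^{-3}$ and allow $e^{o(N)}$ queries. Then degree $o(N)$ never beats $x_*$, while for non-concave $A$ degree $\delta N$ beats it for every $\delta>0$. Moreover, \emph{degree $\delta N$ reaches every level below the ground state if and only if $\delta\ge\frac{\log 2}{2}\ell_c$.}

The critical degree therefore depends on the width of the gaps and not on their depth. For example, let $A(t)=(1-\theta)t+\theta t^2$. The critical degree is $\frac12\log|V_N|$ for every $\theta\in(0,1]$, although vertex queries suffice for $\theta=0$. By contrast, the formula suggested by Mallein in \cite[Section 5]{ABM} predicts that $e^{O(\theta)N}$ vertex queries reach the ground state in this example.

The constant $2/\log 2$ has a simple origin. If $q$ is a polynomial of degree $d$ in one variable, then the measure $q(r)^2e^{-r^2/2}dr$ is essentially carried by $|r|\le2\sqrt d$; see \cite{MS}. The maximum of $2^M$ independent standard Gaussians lies in this range when $M\le 2d/\log2$. Two obstacles separate this observation from a lower bound. First, the subtrees that an algorithm must find to pass $x_\ell$ can have probability much larger than $e^{-2d}$, so their rarity alone does not hide them. Second, a query can be enormous on configurations that never occur, so its $L^2$ norm does not measure what it reveals. Proposition~\ref{prop:poly} below, an inequality for truncated polynomials on a tree, deals with both.

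\subsection{Discussion -- query models, low degree, and earlier work}

The closest work is \cite{ABM}. From it we take the plan of reducing the search to a local rare event, and our persistent vectors refine its steep vertices. Later algorithmic work on the CREM includes the analysis of beam search near $x_*$ by Legrand and Maillard \cite{LM}, and the study of sampling by Ho and Maillard \cite{HM}, Ho \cite{Ho}, and Lee and Wu \cite{LW}. These papers use vertex queries. The lower bound of \cite{ABM} rests on the independence of unexplored subtrees, which one polynomial query can destroy.

For spin glasses with polynomial-size input, hardness is known for low-degree polynomials \cite{GJW} and, with a sharp threshold, for Lipschitz algorithms \cite{HS}. There the output is a stable function of the disorder. Here exponentially many polynomials are chosen adaptively, and their values are processed in an arbitrary way.

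Lower bounds for adaptive \emph{linear} measurements are known in sparse recovery \cite{ACD,PW}. As in \cite{ACD} and in the hybrid argument of \cite{BBBV}, we compare the true run with one that ignores part of the input, and use that each query has bounded total influence on the parts. In the other direction, Ting and Yao \cite{TY} showed that $O(\log^2n)$ randomized polynomial tests of unrestricted degree find the largest of $n$ distinct numbers. We are not aware of an earlier sharp degree threshold for adaptive search.

Our algorithm uses the norm estimator of Alon, Matias and Szegedy \cite{AMS}. The lower bound uses Kane's relative anticoncentration inequality \cite{Kane}, the resulting control of higher derivatives due to Kelley and Meka \cite{KM}, and a normal approximation bound of Nourdin and Peccati \cite{NP}.

\medskip
\noindent{\bf Overview.}
Sections~\ref{sec:algo} and~\ref{sec:hard} prove the two parts of Theorem~\ref{th:main}. Section~\ref{sec:open} lists open questions. Proposition~\ref{prop:xl} is proved in Appendix~\ref{sec:app}.

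\section{Polynomially many queries suffice for $x<x_\ell$}\label{sec:algo}

The algorithm is greedy except on finitely many intervals, which it crosses by the following lemma.

\begin{lemma}\label{lem:cross}
Let $J=[s,t]$ satisfy $|J|<\ell$ and $A(J)>0$, and suppose that $A$ lies below its chord on $J$. Let $\theta\in(0,1)$ and $\eps\le N^{-3}$. Let $v$ have depth $\lfloor sN\rfloor$, and put $M=\lfloor tN\rfloor-\lfloor sN\rfloor$. Using $2MN^3$ queries of degree at most $\delta N$, which involve only the $M$ generations of edges below $v$, one can find a descendant $w$ of $v$ at depth $\lfloor tN\rfloor$ such that, with high probability,
\[
X_w-X_v\ge(1-\theta-o(1))\sqrt{2\log2\,|J|A(J)}\;N .
\]
\end{lemma}

\begin{proof}[Proof of the first part of Theorem~\ref{th:main}]
For $\ell=0$ this is \cite[Theorem 1.1]{ABM}. Let $\ell>0$. By left-continuity, there is a partition into intervals of length strictly less than $\ell$ with $\sum_jx_s(I_j)>x$. By formula \eqref{eq:gaps} of the appendix, there are then non-overlapping intervals $J_1,\dots,J_n$ as in Lemma~\ref{lem:cross} such that
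\[
\sqrt{2\log2}\,\Big(\sum_{i}\sqrt{|J_i|A(J_i)}+\int_{[0,1]\setminus\bigcup_i J_i}\sqrt a\Big)>x .
\]
Descend from the root, using Lemma~\ref{lem:cross} on each $J_i$. On each remaining interval $I$, use the greedy algorithm of \cite[Section 2]{ABM}. The analysis there treats each step separately, so it applies to $I$: with $O(N)$ vertex queries, the gain is at least $(\sqrt{2\log2}\int_I\sqrt a-\theta)N$ with high probability. Each stage works on edges that are independent of the earlier stages. It remains to take $\theta$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $w$ range over the $2^M$ descendants of $v$ at depth $\lfloor tN\rfloor$. Let $\xi_w$ be $X_w-X_v$ divided by its standard deviation, and let $L=\sqrt{2M\log2}$. We must find $w$ with $\xi_w\ge(1-\theta)L$.

The concave hull of $A|_J$ is its chord. Hence \eqref{eq:ground}, applied to the rescaling of $A|_J$, gives $\max_w\xi_w=(1+o(1))L$ with high probability. The rounding of the depths is harmless here. It changes covariances by $O(1)$, hence the expected maximum by $O(\sqrt N)$ \cite{Cha}, and the maximum has fluctuations $O(\sqrt N)$.

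\emph{A weight function.} Let $d_1$ be the least even integer with $d_1\ge L^2/4$. Put $R=2\sqrt{d_1}=L+o(1)$ and $d_2=\lfloor\delta N\rfloor-d_1$. Since $|J|<\ell$, we have $d_2\ge cN$ for some $c>0$. With $\psi_k$ the Hermite polynomials orthonormal for the standard Gaussian, set
\[
\Gamma(r)=\sum_{k=0}^{d_1}\psi_k(r)^2,\qquad W(r)=\big(1+(r+R)^2\big)^{d_2}\,\Gamma(r).
\]
Then $W=\sum_iq_i^2$ for polynomials $q_i$ of degree at most $\delta N$. From $\psi_k'=\sqrt k\,\psi_{k-1}$ we get $|(\log\Gamma)'|\le R$ and $|(\log W)'|\le R+d_2\le N$.

The function $f=\psi_{d_1}e^{-r^2/4}$ solves $f''+qf=0$, where $q=d_1+\frac12-\frac{r^2}4$. On $[0,R]$ the function $q$ is decreasing and at least $\frac12$, so $f^2+f'^2/q$ is non-decreasing there. Its value at $0$ is $2^{-d_1}\binom{d_1}{d_1/2}\ge1/(d_1+1)$. Also, $f'=(\sqrt{d_1}\psi_{d_1-1}-\frac r2\psi_{d_1})e^{-r^2/4}$ gives $f^2+f'^2/q\le(1+4d_1)\Gamma e^{-r^2/2}$ on $[0,R]$. Therefore
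\begin{equation}\label{eq:Gamma}
\Gamma(L)\ge\frac{2^M}{(d_1+1)(4d_1+1)} .
\end{equation}

For $u$ in the subtree, let $Z_u$ be the sum of $W(\xi_w)$ over the $w$ that descend from $u$ or equal it. Keeping only the largest $\xi_w$, and using \eqref{eq:Gamma} and $|(\log\Gamma)'|\le R$, we find that with high probability
\[
Z_v\ge2^Me^{-o(N)}(2L)^{2d_2}.
\]
With high probability we also have $\min_w\xi_w\ge-2R$ and, by Markov's inequality, $\sum_w\Gamma(\xi_w)\le N^22^M$. The vertices with $\xi_w<(1-\theta)L$ then have total weight at most $2^Me^{o(N)}((2-\theta)L)^{2d_2}$, which is $o(Z_v)$. So it suffices to sample $w$ with probability $O(W(\xi_w)/Z_v)$.

\emph{Sampling.} To estimate $Z_u$, draw independent standard Gaussians $\omega_{w,i}$ and query
\[
\sum_{w}\sum_i\omega_{w,i}\,q_i(\xi_w),
\]
where $w$ runs over the same vertices as in $Z_u$. Given $\mathrm X$ and $\mathrm X'$, the answer is a centred Gaussian of variance $\sum_wW(\xi_w+\eps\xi'_w)$. Outside an event of probability at most $e^{-N}$, all $|\xi'_w|$ are at most $3\sqrt N$, and this variance is $(1+O(N^{-3/2}))Z_u$. The mean square of $N^3$ such answers is thus within a factor $1\pm1/N$ of $Z_u$, except with exponentially small probability.

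Start at $v$. At each vertex, estimate $Z$ for both children, and move to one of them with probability proportional to its estimate. Given $\mathrm X$, the probability that all estimates are accurate and that the walk ends at $w$ is at most $(\frac{N+1}{N-1})^MW(\xi_w)/Z_v\le9W(\xi_w)/Z_v$.
\end{proof}

\section{Exponential hardness for $x>x_\ell$}\label{sec:hard}

By continuity of $x_\ell$ at $0$, we may assume $\ell>0$. Fix $x>x_\ell$. In this section $|\cdot|$ denotes the Euclidean norm of a vector or tensor, and $C$ denotes absolute constants. We often use the Gaussian Poincar\'e inequality $\Var f\le\E|\nabla f|^2$, which extends coordinatewise to maps with values in a Hilbert space.

We begin with a deterministic property of paths that end above $xN$. Given an integer $K$, put
\[
n_k=\lfloor kN/K\rfloor,\qquad \beta=(N/K+1)\log2,\qquad m=\lfloor\ell K\rfloor,\qquad H=m\beta .
\]
A vertex at depth $n_{k-1}$ has at most $e^\beta$ descendants at depth $n_k$. The \emph{segment} of a vertex $u$ at depth $n_k$ is the path from $u[n_{k-1}]$ to $u$. We write
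\[
X_u-X_{u[n_{k-1}]}=\nu_k\,\xi_u,\qquad \xi_u=\langle \mathbf e_u,g\rangle,
\]
where $\nu_k$ is the standard deviation of the left side and $\mathbf e_u$ is a unit vector supported on the segment. If $\nu_k=0$, any such unit vector will do.

For a real vector $y$, let $c_y(i,j)=\frac12\sum_{i<l\le j}y_l^2$. Given $\eta>0$, call $y\in\R^m$ \emph{persistent} if
\begin{equation}\label{eq:persistent}
c_y(i,m)\ge(1+\eta)(m-i)\beta\qquad\text{for all }0\le i<m .
\end{equation}

\begin{lemma}\label{lem:det}
There is $\eta\in(0,1]$ such that the following holds for all large $K$, and for $N$ large depending on $K$. Let $v\in V_N$ satisfy $X_v\ge xN$, and put $y_l=\xi_{v[n_l]}$. Then either $c_y(0,k)\ge(1+\eta)k\beta$ for some $1\le k<m$, or $(y_{k-m+1},\dots,y_k)$ is persistent for some $m\le k\le K$.
\end{lemma}

Fix this $\eta$. Fix $K$ so large that the lemma applies, that $m\ge200/\eta^2$, and that $(1+\eta/4)m/K>\ell$. If $\gamma$ is small, then $d=\lfloor(\delta+\gamma)N\rfloor$ satisfies $d\le N$ and
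\begin{equation}\label{eq:degree}
2d\le(1+\eta/4)H .
\end{equation}

For $m\le k\le K$, a \emph{block of type $k$} consists of all edges below a given vertex of depth $n_{k-m}$, down to depth $n_k$. Blocks of the same type are disjoint, and a path from the root meets at most one of them. A path from the top to the bottom of a block has $m$ segments, whose variables $\xi_u$ form a vector in $\R^m$. The block is \emph{exceptional} if one of these vectors is persistent and lies in $[-N^{2/3},N^{2/3}]^m$. A vertex query $v$ \emph{visits} a block if the path from the root to $v$ uses one of its edges. We will show that an algorithm is unlikely to visit any exceptional block.

We first replace the answers by Gaussian ones. A polynomial query is also a polynomial $p$ of degree at most $d$ in $g$. Its answer is $p(g+\eps Z)$, with $Z$ a fresh standard Gaussian vector. Constant polynomials reveal nothing, and we exclude them. Fix $\eps_0\in(0,1]$, and set
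\[
\mu_p(g)=\E_Z\,p(g+\eps_0Z),\qquad\sigma_p(g)^2=\Var_Z\,p(g+\eps_0Z)>0 .
\]

\begin{lemma}\label{lem:smooth}
Let $\lambda\ge1$, $\eps\ge2\lambda^2\eps_0$ and $\eps_1=(\eps^2-\eps_0^2)^{1/2}$. Let $\zeta$ be a standard Gaussian independent of $Z$. For every fixed $g$, the laws of
\[
p(g+\eps Z)\qquad\text{and}\qquad\mu_p(g+\eps_1Z)+\sigma_p(g+\eps_1Z)\,\zeta
\]
are within $Cd^3/\lambda$ in total variation.
\end{lemma}

A \emph{smoothed algorithm} is defined like an algorithm, except that a polynomial query $p$ at time $t$ receives the answer $\mu_p(g)+\sigma_p(g)\zeta_t$, with independent standard Gaussians $\zeta_t$.

Let $F_p(g)$ be the polynomial $z\mapsto p(g+\eps_0z)$. We view it as a point in the Euclidean space of polynomials of degree at most $d$, equipped with the Gaussian $L^2$ norm. Then $F_p$ is a vector-valued polynomial of degree at most $d$ in $g$, and $\mu_p$ and $\sigma_p$ are $1$-Lipschitz functions of $F_p$. Define the \emph{influence} of a block $B$ on the query $p$ by
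\[
\Inf^B(g)=\sigma_p(g)^{-2}\sum_{e\in B}|\partial_eF_p(g)|^2 .
\]
For a vertex query, let $\Inf^B=1$ if it visits $B$, and $\Inf^B=0$ otherwise. Every polynomial $f$ of degree at most $d$ satisfies $\E|\nabla f(Z)|^2\le d\Var f(Z)$, by its Hermite expansion. Applying this to $f=F_p(g)$ shows that, for every query, every $g$ and every $k$,
\begin{equation}\label{eq:total}
\sum_{B\text{ of type }k}\Inf^B(g)\le\Lambda^2,\qquad\text{where }\Lambda=\sqrt d/\eps_0\ge1 .
\end{equation}

\begin{lemma}\label{lem:block}
Assume \eqref{eq:degree}, and let $N$ be large depending on $\eta$, $K$ and $m$. For every smoothed algorithm with at most $T$ queries and every block $B$,
\[
\P\big(B\text{ is exceptional and visited},\ \max_t|\zeta_t|\le N\big)\le CN^{18}T^8\Lambda^5e^{-\eta^2H/200}\;\E\sum_t\Inf_t^B(g),
\]
where $\Inf^B_t$ is the influence of $B$ on the $t$-th query.
\end{lemma}

\begin{proof}[Proof of the second part of Theorem~\ref{th:main}]
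Add a final vertex query at $v_{\rm out}$, so that there are $T\le2e^{\gamma N}$ queries. Put $\lambda=e^{3\gamma N}$ and $\eps_0=\frac12e^{-7\gamma N}$. Replace each polynomial answer by the second variable of Lemma~\ref{lem:smooth}. Coupling the answers one at a time, conditionally on $g$, shows that the success probability changes by at most $CTd^3/\lambda$. The result is a smoothed algorithm: it draws $Z$ from its seed and queries $p(\cdot+\eps_1Z)$.

By Lemma~\ref{lem:det}, if this algorithm succeeds, then one of three events occurs.
\begin{itemize}
\item Some $|\xi_u|$ exceeds $N^{2/3}$, or some $|\zeta_t|$ exceeds $N$. This has superexponentially small probability.
\item Some path from the root has $c_y(0,k)\ge(1+\eta)k\beta$ with $1\le k<m$. By a union bound and the chi-square tail, this has probability at most $N^{O(1)}e^{-\eta\beta}$.
\item An exceptional block is visited, and $\max_t|\zeta_t|\le N$. Summing Lemma~\ref{lem:block} over all blocks and using \eqref{eq:total}, this has probability at most
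\[
CKN^{18}T^9\Lambda^7e^{-\eta^2H/200}\le N^{O(1)}e^{58\gamma N-\eta^2H/200}.
\]
\end{itemize}
Both $\beta$ and $H$ are at least $(N/K)\log2$, and $K$ does not depend on $\gamma$. So for small $\gamma$ the success probability is at most $N^{O(1)}e^{-2\gamma N}$, which is less than $e^{-\gamma N}$ for large $N$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:det} and~\ref{lem:smooth}}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Choose $\eta$ with $\sqrt{1+\eta}\,x_\ell<x$. Suppose that neither alternative holds, and put $S_k=c_y(0,k)-(1+\eta)k\beta$. Then for each $k\ge1$ there is $j$ with $\max(0,k-m)\le j<k$ and $S_j>S_k$. The largest such $j$ satisfies $S_l\le S_k<S_j$ for all $j<l\le k$. Iterating from $k=K$, we obtain $0=k_0<\dots<k_n=K$ with $k_{i+1}-k_i\le m$ and
\begin{equation}\label{eq:prefix}
c_y(k_i,l)\le(1+\eta)(l-k_i)\beta\qquad\text{for }k_i\le l\le k_{i+1}.
\end{equation}

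On $I_l=(\frac{l-1}K,\frac lK]$ define
\[
b(t)=|y_l|\sqrt{\frac{a(t)\log2}{(1+\eta)\beta}} .
\]
There $b^2/(2a)$ is at most the constant $y_l^2\log2/(2(1+\eta)\beta)$. By \eqref{eq:prefix} and linear interpolation, $b$ is admissible in the variational formula \eqref{eq:var} on each interval $[k_i/K,k_{i+1}/K]$. These intervals have length at most $\ell$, so $\int_0^1b\le x_\ell$. With $\alpha_l=\sqrt K\int_{I_l}\sqrt a$, this reads
\[
\sum_l\alpha_l|y_l|\le x_\ell\sqrt{(1+\eta)(N+K)} .
\]
Also $|y|^2\le2(1+\eta)(N+K)\log2$ by \eqref{eq:prefix}. Since $X_v=\sum_l\nu_ly_l$, Cauchy--Schwarz gives
\[
\frac{X_v}N\le\sqrt{(1+\eta)(1+K/N)}\,\bigg(x_\ell+\Big(2\log2\sum_l\big(\nu_l/\sqrt N-\alpha_l\big)^2\Big)^{1/2}\bigg).
\]
As $N\to\infty$, $\nu_l/\sqrt N$ tends to $\sqrt{A(I_l)}$. Both this limit and $\alpha_l$ lie between the infimum and the supremum of $\sqrt{a/K}$ on $I_l$. Since $\sqrt a$ is Riemann-integrable, the limit of the last sum tends to $0$ as $K\to\infty$. So $X_v<xN$ for large $K$ and then large $N$, a contradiction.
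\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $Z'$ be an independent copy of $Z$. Kane's inequality \cite{Kane} states that every real polynomial $q$ of degree at most $d$ satisfies
\[
\P\big(|\langle\nabla q(Z),Z'\rangle|>\lambda|q(Z)|\big)\le Cd^2/\lambda\qquad(\lambda>0).
\]
As in \cite{KM}, we need it for a polynomial map $Q$. Apply it to $q=\langle\omega,Q\rangle$, with $\omega$ an independent standard Gaussian vector. Given $Z$, the bilinear form $\langle\omega,\nabla Q(Z)Z'\rangle$ has second moment $|\nabla Q(Z)|^2$ and fourth moment at most $9|\nabla Q(Z)|^4$. By Paley--Zygmund, its absolute value is at least $|\nabla Q(Z)|/2$ with probability at least $1/16$. Moreover $|\langle\omega,Q(Z)\rangle|\le3|Q(Z)|$ with probability at least $0.99$. It follows that
\[
\P\big(|\nabla Q(Z)|>\lambda|Q(Z)|\big)\le Cd^2/\lambda .
\]

Put $Y=g+\eps_1Z$, and apply this to the derivative tensors of $\mu_p$. As $\eps_1\ge\lambda^2\eps_0$, with probability at least $1-Cd^3/\lambda$ we have
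\begin{equation}\label{eq:slow}
\eps_0|\nabla^{k+1}\mu_p(Y)|\le\lambda^{-1}|\nabla^k\mu_p(Y)|\qquad\text{for all }k\ge1 .
\end{equation}
The true answer has the law of $p(Y+\eps_0Z')$. Fix $Y$ satisfying \eqref{eq:slow}, and let $\mu_p(Y)+\sum_{k\ge1}J_k$ be the Wiener chaos expansion of this variable in $Z'$. Gaussian integration by parts gives $\E J_k^2=\eps_0^{2k}|\nabla^k\mu_p(Y)|^2/k!$. Hence
\[
\E\Big|\sum_{k\ge2}\nabla J_k\Big|^2=\sum_{k\ge2}k\,\E J_k^2\le2\lambda^{-2}\,\E J_1^2,
\]
while $|\nabla J_1|^2=\E J_1^2$ is deterministic. Write $\sigma^2=\sigma_p(Y)^2=\sum_k\E J_k^2$. By \cite[Theorem 5.1.3]{NP}, the total variation distance between $\sum_kJ_k$ and a centred Gaussian of variance $\sigma^2$ is at most
\[
\frac2{\sigma^2}\,\E\Big|\sigma^2-\Big\langle\sum_k\nabla J_k,\sum_k\frac{\nabla J_k}k\Big\rangle\Big| .
\]
By the previous display and Cauchy--Schwarz, this is at most $C/\lambda$. Averaging over $Y$ completes the proof.
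\end{proof}

\subsection{Truncated polynomials on an exceptional block}

Fix a block $B$. Let $h=(g_e)_{e\in B}$, and let $\mathcal X\subset\R^B$ be the set of values of $h$ for which $B$ is exceptional. The next proposition is where the sharp condition \eqref{eq:degree} is used.

\begin{proposition}\label{prop:poly}
Let $G$ be a polynomial map of degree at most $d$ from $\R^B$ to a Euclidean space, where $d$ satisfies \eqref{eq:degree}. Let $\Psi=G/\max(1,|G|)$, and suppose that $|\nabla\Psi|\le\Lambda'$ almost everywhere, with $\Lambda'\ge1$. For $N$ large, depending only on $\eta$, $K$ and $m$,
\[
\E\big[|\Psi(h)|^2\Ind_{h\in\mathcal X}\big]\le\Lambda'e^{-\eta^2H/200}\,\mathcal E,\qquad\text{where }\mathcal E=\E|\Psi(h)|^2+\E|\nabla\Psi(h)|^2 .
\]
\end{proposition}

To prove it, we resample a persistent path from the bottom up, and consider the segment at which $\Psi$ changes. If the part below that segment has large cost, we gain from its rarity. Otherwise the remaining part has cost above $2d$, and we gain by shrinking it towards zero.

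\begin{proof}
We write $\lesssim$ for an inequality up to a factor $e^{O(N^{2/3})}$, with constants depending only on $\eta$, $K$ and $m$.

\emph{Step 1: resampling.} Let $\mathcal V_j$ be the set of vertices $j$ segments below the top of the block. For $u\in\mathcal V_j$, let $u_l\in\mathcal V_l$ be its ancestors, with $u_j=u$, and put $\xi(u)=(\xi_{u_1},\dots,\xi_{u_j})$. With $\zeta$ an independent standard Gaussian, let
\[
h^u=h+(\zeta-\xi_u)\mathbf e_u,\qquad\Delta_u=\Psi(h)-\Psi(h^u).
\]
The Poincar\'e inequality in the direction $\mathbf e_u$ bounds $\E|\Delta_u|^2$ by $2\sum_e\E|\partial_e\Psi|^2$, where $e$ runs over the segment of $u$. Each edge lies in at most $e^\beta$ segments, so
\begin{equation}\label{eq:crude}
\sum_{u\in\mathcal V_j}\E|\Delta_u|^2\le2e^\beta\mathcal E .
\end{equation}

Let $y\in[-N^{2/3},N^{2/3}]^m$ and $1\le\alpha\le1+\sqrt m$. For $u\in\mathcal V_j$, let $\chi_u$ be the indicator that $|\xi_{u_l}-y_l|\le\alpha$ for all $l\le j$. For $1\le j\le m$ define
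\[
P_j(y,\alpha)=\sum_{u\in\mathcal V_j}\E\big[|\Psi(h)|^2\chi_u\big],\qquad D_j(y,\alpha)=\sum_{u\in\mathcal V_j}\E\big[|\Delta_u|^2\chi_u\big],
\]
and put $D_0(y,\alpha)=\E|\Psi(h)|^2$. Every $D_j$ is at most $2e^\beta\mathcal E$. We claim that
\begin{equation}\label{eq:resample}
P_j(y,\alpha)\lesssim\sum_{i=0}^je^{(j-i)\beta-c_y(i,j)}D_i(y,\alpha).
\end{equation}
Fix $u\in\mathcal V_j$. The vectors $\mathbf e_{u_1},\dots,\mathbf e_{u_j}$ are orthonormal. Take independent standard Gaussians $\zeta_1,\dots,\zeta_j$, and obtain $h^{(i)}$ from $h$ by replacing the coordinate along $\mathbf e_{u_l}$ by $\zeta_l$ for every $l>i$. Then $h^{(j)}=h$, and
\[
|\Psi(h)|^2\le(j+1)\Big(|\Psi(h^{(0)})|^2+\sum_{i=1}^j|\Psi(h^{(i)})-\Psi(h^{(i-1)})|^2\Big).
\]
For $i\ge1$, the triple $(h^{(i)},h^{(i-1)},\xi(u_i))$ has the law of $(h,h^{u_i},\xi(u_i))$ and is independent of $(\xi_{u_l})_{l>i}$. Likewise $h^{(0)}$ has the law of $h$ and is independent of $\xi(u)$. The conditions in $\chi_u$ with $l>i$ hold with probability $\lesssim e^{-c_y(i,j)}$. Finally, a vertex of $\mathcal V_i$ has at most $e^{(j-i)\beta}$ descendants in $\mathcal V_j$. Summing over $u$ gives \eqref{eq:resample}.

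The persistent vectors in $[-N^{2/3},N^{2/3}]^m$ can be covered by $N^{O(1)}$ unit balls of the supremum norm, centred at such vectors. So $\E[|\Psi|^2\Ind_{\mathcal X}]$ is at most a sum of $N^{O(1)}$ terms $P_m(y,1)$ with $y$ persistent. Fix such a $y$ and write $c=c_y$. We will show that for $0\le j\le m$,
\begin{equation}\label{eq:goal}
e^{(m-j)\beta-c(j,m)}D_j(y,1)\lesssim\Lambda'e^{\beta-\eta^2H/96}\,\mathcal E .
\end{equation}
Together with \eqref{eq:resample} this proves the proposition, because $\beta=H/m\le\eta^2H/200$ and $\frac1{96}>\frac2{200}$.

Persistence gives $c(0,m)\ge(1+\eta)H$ and
\begin{equation}\label{eq:rare}
(m-i)\beta-c(i,m)\le-\tfrac\eta2\,c(i,m)\qquad(0\le i\le m).
\end{equation}
If $c(j,m)\ge\eta H/4$, then \eqref{eq:goal} follows from \eqref{eq:rare} and $D_j\le2e^\beta\mathcal E$. From now on we may therefore assume $c(0,j)\ge(1+3\eta/4)H$. In particular $j\ge1$.

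\emph{Step 2: shrinking.} Define $L>R>0$ by $L^2/2=c(0,j)$ and $R^2/2=(1+\eta/2)H$. Let $r$ be a standard Gaussian and $Q$ a real polynomial of degree at most $d$. Hypercontractivity states that $\|Q(r)\|_q\le(q-1)^{d/2}\|Q(r)\|_2$ for $q\ge2$ \cite[Chapter 5]{Jan}. Take $q=2+2\tau$ with $\tau=\eta/12$. H\"older's inequality and $\P(|r|>R)\le e^{-R^2/2}$ give
\begin{equation}\label{eq:hyper}
\E\big[|Q(r)|^2\Ind_{|r|>R}\big]\le\exp\Big(2\tau d-\frac{\tau R^2}{2(1+\tau)}\Big)\E|Q(r)|^2\le e^{-\eta^2H/96}\,\E|Q(r)|^2 .
\end{equation}
The last step uses \eqref{eq:degree} and $(1+\eta/2)/(1+\tau)\ge1+3\eta/8$. Summing over coordinates, \eqref{eq:hyper} also holds for vector-valued $Q$.

Let $\theta=(y_1,\dots,y_j)/L$, a unit vector. For $u\in\mathcal V_j$, write $\xi(u)=r\theta+z$ with $z\perp\theta$. Thus $r$ is the coordinate of $h$ along the unit vector $\sum_l\theta_l\mathbf e_{u_l}$. On the event in the definition of $D_j(y,1)$, we have $|z|\le\sqrt m$ and $r\ge L-\sqrt m>R$.

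Condition on $\zeta$ and on the component of $h$ orthogonal to that unit vector. This fixes $z$. Both $h$ and $h^u$ become affine functions of $r$ with speed at most one. Write $\E_r$ for the expectation over $r$. There are two cases.

(a) Suppose that $|G(h)|\le1$ and $|G(h^u)|\le1$ for all $r\in[-R,R]$. Let $Q(r)=G(h)-G(h^u)$. Projection onto the unit ball is a contraction, so $|\Delta_u|\le|Q|$ everywhere, with equality on $[-R,R]$. By \eqref{eq:hyper},
\[
\E_r\big[|\Delta_u|^2\Ind_{r\ge L-\sqrt m}\big]\le2e^{-\eta^2H/96}\,\E_r\big[|Q|^2\Ind_{|r|\le R}\big]\le2e^{-\eta^2H/96}\,\E_r|\Delta_u|^2 .
\]

(b) Otherwise, one of $|\Psi(h)|$ and $|\Psi(h^u)|$ equals $1$ somewhere in $[-R,R]$. It is then at least $\frac12$ on a subinterval of length $1/(2\Lambda')$, on which $|\Psi(h)|^2+|\Delta_u|^2\ge\frac18$. Since $|\Delta_u|\le2$,
\[
\E_r\big[|\Delta_u|^2\Ind_{r\ge L-\sqrt m}\big]\lesssim e^{-L^2/2}\lesssim\Lambda'\,\E_r\Big[\big(|\Psi(h)|^2+|\Delta_u|^2\big)e^{(r^2-L^2)/2}\Ind_{|r|\le R}\Big].
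\]

In either case the sum of the two bounds applies. Multiply it by $\Ind_{|z|\le\sqrt m}$, take expectations, and sum over $u$. The terms containing $\Delta_u$ are controlled by \eqref{eq:crude} and $(R^2-L^2)/2\le-\eta H/4$. In the term containing $\Psi(h)$, round $r$ towards zero to an integer $n$, so that $|\xi(u)-n\theta|\le1+\sqrt m$. We obtain
\begin{equation}\label{eq:shrunk}
D_j(y,1)\lesssim\Lambda'e^{\beta-\eta^2H/96}\mathcal E+\Lambda'\sum_{n\in\Z,\,|n|\le R}e^{(n^2-L^2)/2}\,P_j\big(\tfrac nLy,1+\sqrt m\big).
\end{equation}

\emph{Step 3: resampling the shrunken path.} The prefactor on the left of \eqref{eq:goal} is at most $1$, so the first term of \eqref{eq:shrunk} is acceptable. Fix $n$ and put $\rho=n/L$. Then $1-\rho^2\ge1-R^2/L^2\ge\eta/7$. Apply \eqref{eq:resample} to $\rho y$, with $D_i\le2e^\beta\mathcal E$. The contribution of $n$ to the left side of \eqref{eq:goal} is then $\lesssim\Lambda'e^\beta\mathcal E\max_{0\le i\le j}e^{\phi_i}$, where
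\begin{align*}
\phi_i&=\big[(m-j)\beta-c(j,m)\big]-(1-\rho^2)c(0,j)+\big[(j-i)\beta-\rho^2c(i,j)\big]\\
&=(m-i)\beta-c(i,m)-(1-\rho^2)c(0,i).
\end{align*}
By \eqref{eq:rare}, $\phi_i\le-\frac\eta7c(0,m)\le-\eta H/7$. There are $O(\sqrt N)$ values of $n$, so \eqref{eq:goal} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

Condition on the seed and on the variables $g_e$ with $e\notin B$. For a polynomial query, we now regard $F$, $\mu$, $\sigma$ and $\Inf=\Inf^B$ as functions of $h$. We write $\E_h$ and $\P_h$ for integration over a standard Gaussian $h$ with the query held fixed. The first step is to attach to each query a typical value of $h$.

\begin{lemma}\label{lem:ref}
For each polynomial query there is a point $h_0\in\R^B$, depending measurably on the query and the conditioned variables, such that $G=(F-F(h_0))/\sigma(h_0)$ and $\Psi=G/\max(1,|G|)$ satisfy
\begin{equation}\label{eq:ref}
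|\nabla\Psi|^2\le4\Inf\quad\text{a.e.},\qquad\E_h|\Psi|^2\le C_0\,\E_h\Inf .
\end{equation}
Here $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
For any $h_0$ we have $\sigma\le\sigma(h_0)(1+|G|)$ and $|\nabla\Psi|\le|\nabla G|/\max(1,|G|)$. This gives the first bound.

Let $\varphi_{\mu,\sigma}$ be the Gaussian density with mean $\mu$ and variance $\sigma^2$. Consider the map
\[
\Theta=\big((F-\mu)/\sigma,\ \sqrt{\varphi_{\mu,\sigma}}\big),
\]
whose second component lies in $L^2(\R)$. Since $\sigma=|F-\mu|$, it satisfies
\[
|\nabla\Theta|^2\le\frac{|\nabla F|^2}{\sigma^2}+\frac{|\nabla\mu|^2+2|\nabla\sigma|^2}{4\sigma^2}\le2\Inf .
\]
Let primes denote values at a second point $h'$. The identity
\[
\int\sqrt{\varphi_{\mu,\sigma}\varphi_{\mu',\sigma'}}=\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big)
\]
shows that $\min\big(1,(|\mu-\mu'|+|\sigma-\sigma'|)/\sigma'\big)\le C|\Theta-\Theta'|$. The first component of $\Theta$ gives $|F-F'|\le|\mu-\mu'|+|\sigma-\sigma'|+\sigma'|\Theta-\Theta'|$. For independent standard Gaussian $h$ and $h'$, the Poincar\'e inequality therefore yields
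\[
\E\min\big(1,|F-F'|/\sigma'\big)^2\le C\,\E|\Theta-\Theta'|^2\le C\,\E_h\Inf .
\]
So the second bound holds on average over $h_0$. Its left side is continuous in $h_0$. After doubling the constant, we may thus take the first suitable point of a fixed dense sequence. (If $\E_h\Inf=0$, then $F$ is constant and every point is suitable.)
\end{proof}

For a vertex query, let $G=\Psi$ be the constant $1$ if it visits $B$, and $0$ otherwise. Then \eqref{eq:ref} holds for all queries. The first $t-1$ answers determine the first $t$ queries, and hence the functions $\Psi_s$ and $\Inf_s$ for $s\le t$. Put
\[
\kappa=\frac1{N^3T},\qquad\mathcal N_t=\{h:|\Psi_s(h)|<\kappa\text{ for all }s<t\}.
\]

\emph{A reference run.} Call a sequence of answers \emph{regular} if none of the queries answered visits $B$, and each polynomial answer is within $2N\sigma(h_0)$ of $\mu(h_0)$, where $h_0$ is the point attached to that query. In the \emph{reference run}, a polynomial query receives the answer $\mu(h_0)+\sigma(h_0)\zeta_t$, and a vertex query that does not visit $B$ receives its true answer. The $t$-th query is issued only if the first $t-1$ answers are regular, and the run ends as soon as it issues a query that visits $B$. This run does not depend on $h$. Let $\tau\le T$ be the number of queries it issues, and write $\E_{\rm ref}$ for its expectation.

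If $|\Psi(h)|<\kappa$, then $\mu(h)$ and $\sigma(h)$ are within $\kappa\sigma(h_0)$ of $\mu(h_0)$ and $\sigma(h_0)$. At a point within $2N\sigma(h_0)$ of $\mu(h_0)$, the two corresponding Gaussian densities then have ratio $e^{O(\kappa N^2)}$. Consider a regular sequence of $t-1$ answers and a point $h\in\mathcal N_t$. The likelihood of the sequence in the true run with input $h$ differs from its likelihood in the reference run by a factor $e^{O(1/N)}$, which lies in $[\frac12,2]$.

We use this comparison twice. First, define $U=\sum_{t\le\tau}\E_h[\Inf_t\Ind_{\mathcal N_t}]$, a function of the reference run. Then
\begin{equation}\label{eq:U}
\E_{\rm ref}\,U\le2\,\E\sum_t\Inf_t(h),
\end{equation}
where the right side refers to the true run.

Second, let $\Omega$ be the event in Lemma~\ref{lem:block}. On $\Omega$ some query visits $B$, so there is a first $t$ with $|\Psi_t(h)|\ge\kappa$. Then $h\in\mathcal N_t$, and the first $t-1$ answers are regular because $\kappa+(1+\kappa)N\le2N$. Hence
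\begin{equation}\label{eq:Omega}
\P(\Omega)\le2\,\E_{\rm ref}\sum_{t\le\tau}\P_h\big(h\in\mathcal X,\ |\Psi_t(h)|\ge\kappa\big)\le C\kappa^{-2}\Lambda e^{-\eta^2H/200}\;\E_{\rm ref}\sum_{t\le\tau}\E_h\Inf_t .
\end{equation}
The last step uses Markov's inequality, \eqref{eq:ref}, and Proposition~\ref{prop:poly} with $\Lambda'=2\Lambda$.

\emph{Removing the indicators.} It remains to compare the last sum with $U$. We claim that for every outcome of the reference run,
\begin{equation}\label{eq:remove}
\sum_{t\le\tau}\E_h\Inf_t\le CT^2\Lambda^4\kappa^{-4}\,U .
\end{equation}
The left side is at most $T\Lambda^2$, so we may assume $U\le\kappa^4/(264\,C_0T\Lambda^2)$. We show by induction that $\E_h\Inf_t\le33\Lambda^2\kappa^{-2}U$ for all $t\le\tau$, which implies \eqref{eq:remove}. For $t=1$ this is clear. For $t>1$, let
\[
f_t=\min\Big(\frac\kappa2,\ \Big(\max_{s<t}|\Psi_s|-\frac\kappa2\Big)_+\Big).
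\]
By \eqref{eq:ref} and the induction hypothesis,
\[
\P_h(f_t>0)\le4\kappa^{-2}C_0\sum_{s<t}\E_h\Inf_s\le\tfrac12 .
\]
Since $f_t=\kappa/2$ outside $\mathcal N_t$, it follows that $\Var f_t\ge\kappa^2\,\P_h(\mathcal N_t^c)/8$. On the other hand, $\nabla f_t$ vanishes almost everywhere outside $\mathcal N_t$, and $\mathcal N_t\subset\mathcal N_s$ for $s<t$. So $|\nabla f_t|^2\le4\sum_{s<t}\Inf_s\Ind_{\mathcal N_s}$ almost everywhere, and the Poincar\'e inequality gives $\Var f_t\le4U$. Thus $\P_h(\mathcal N_t^c)\le32\kappa^{-2}U$, and
\[
\E_h\Inf_t\le U+\Lambda^2\,\P_h(\mathcal N_t^c)\le33\Lambda^2\kappa^{-2}U .
\]
This completes the induction.

Combine \eqref{eq:Omega}, \eqref{eq:remove} and \eqref{eq:U}, and note that $\kappa^{-6}T^2=N^{18}T^8$. Averaging over the conditioned variables proves Lemma~\ref{lem:block}. \qed

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Does the second part of Theorem~\ref{th:main} hold for $\eps=0$? Exact answers confine the disorder to an algebraic variety, and the next query can be adapted to that variety. We have no substitute for Lemma~\ref{lem:smooth} in this situation.

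\item What is the threshold for $e^{\gamma N}$ queries of degree $\delta N$, when both $\gamma$ and $\delta$ are fixed and positive? The example in Section~\ref{sec:understand} suggests that it is not a function of $\gamma+2\delta$ alone.

\item How many queries of degree $\delta N$ are needed below $x_\ell$? We have not tried to improve on $O(N^4)$.
\end{enumerate}

\appendix

\section{Properties of the threshold}\label{sec:app}

We use two descriptions of $x_s(I)$ for $I=[s,t]$. The first is \cite[Proposition A.1]{ABM}, which builds on \cite{Mal}, rescaled to $I$. With the convention $0/0=0$, it reads
\begin{equation}\label{eq:var}
x_s(I)=\sup\Big\{\int_Ib\ :\ \int_s^u\frac{b^2}{2a}\le(u-s)\log2\ \text{ for all }u\in I\Big\}.
\end{equation}
Admissible functions on adjacent intervals can be concatenated, so $x_s(\cdot)$ is superadditive.

For the second, let $J$ range over the gaps of $A|_I$. On each gap, the concave hull of $A|_I$ is the chord of $A$. Almost everywhere outside the gaps, its derivative is $a$. Therefore
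\begin{equation}\label{eq:gaps}
\frac{x_s(I)}{\sqrt{2\log2}}=\int_I\sqrt a+\sum_J\Big(\sqrt{|J|A(J)}-\int_J\sqrt a\Big).
\end{equation}
Every term of the sum is strictly positive by Cauchy--Schwarz, since $a$ is not almost everywhere constant on a gap.

\begin{proof}[Proof of Proposition~\ref{prop:xl}]
1. Monotonicity follows from \eqref{eq:xl} and \eqref{eq:gaps}. We have $x_s(I)\le\sqrt{2\log2}\,|I|\sup_I\sqrt a$, and the upper Riemann sums of $\sqrt a$ converge as the mesh tends to zero. So $x_\ell\to x_*$ as $\ell\to0$. By \eqref{eq:var} and Cauchy--Schwarz,
\[
x_s([s,t])\le x_s([s,t-\theta])+\sqrt{2\theta\log2\,\sup a}\qquad(0<\theta<t-s).
\]
Splitting a short piece off each interval of a partition therefore lowers its mesh strictly, at arbitrarily small loss. This gives left-continuity.

2. Concavity is a local property. So if $A$ is not concave, it fails to be concave on some interval $I$ of length at most $\ell$. Take a partition that contains $I$, and apply \eqref{eq:gaps}.

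3. Superadditivity gives $x_\ell\le x_s$. If $\ell=\ell_c=0$, equality follows from \eqref{eq:gaps}. Suppose that $\ell>0$ and $\ell\ge\ell_c$. Starting from $0$, move repeatedly to the furthest point of the closed set $\{A=\hat A\}$ within distance $\ell$ to the right. Every step advances, and two consecutive steps advance by more than $\ell$ unless they reach $1$. This gives a finite partition of mesh at most $\ell$. On each of its intervals the concave hull of $A$ agrees with $\hat A$, so $x_\ell=x_s$.

Now suppose that $\ell<\ell_c$. By monotonicity we may assume $\ell>0$. Let $(s,t)$ be a longest gap, and let $S\subset(s,t)$ be a closed interval of length $\ell$. Every partition of mesh at most $\ell$ has an endpoint $u\in S$, and its value is at most $x_s([0,u])+x_s([u,1])$. The concave hulls of $A$ on $[0,u]$ and on $[u,1]$ agree with $\hat A$ outside $(s,t)$. Applying Cauchy--Schwarz on $[s,u]$ and on $[u,t]$, we get
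\[
\frac{x_s-x_s([0,u])-x_s([u,1])}{\sqrt{2\log2}}\ge\sqrt{(t-s)A([s,t])}-\sqrt{(u-s)A([s,u])}-\sqrt{(t-u)A([u,t])} .
\]
The right side is positive, because $(u,A(u))$ is not on the chord. It is continuous in $u$, and so has a positive minimum on $S$. Hence $x_\ell<x_s$.
\end{proof}

\end{document}
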